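\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\PX}{\mathbb P_X}
\newcommand{\id}{\mathrm{id}}
\newcommand{\as}{=_{\mathrm{a.s.}}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\title{Structure of Counterfactual Cocycles:\\ Short Proofs of Factorization and Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual cocycles are systems of transports that couple the outcomes of a unit across all treatment levels. Dance and Bloem-Reddy characterize them: they factor through injective maps, they correspond to structural causal models, and they are identifiable within a group exactly when no nontrivial element preserves an outcome law, which is always the case for triangular monotone increasing maps. We give a short, self-contained proof of this characterization. Both directions of the identifiability criterion follow from one change of variables. The triangular case follows from the fact that a monotone sequence crosses a level at most once, with no quantile functions, conditional distributions or induction on the dimension. Factorization follows from an explicit pair of formulas, which also close a gap in the original argument for continuous treatments.
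\end{abstract}

\section{Introduction}

A clinician choosing a dose wants to know how often treatment leaves a patient worse off. A randomized trial reveals the law of the outcome $Y(x)$ at each dose $x$, but a quantity such as $\mathbb P(Y(1)<Y(0))$ depends on how the outcomes are coupled. One way to specify the coupling is through transport maps,
\begin{equation}
Y(x)\as T_{x,x'}(Y(x'))\qquad\text{for all }x,x'. \tag{CC}\label{CC}
\end{equation}
This raises two questions. Which families of maps can satisfy \eqref{CC}? When do the marginal laws determine the family?

\citet{DB}, henceforth DB, answer both. Their main result is a characterization of such families, called \emph{counterfactual cocycles}, and of when they are identifiable. It is stated in five parts: admissibility, factorization, identifiability within a group, identifiability for triangular monotone increasing (TMI) maps, and equivalence to structural causal models (SCMs). These are their Theorems 2, 3, 5, 6 and 7.

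\subsection{Contributions}

We prove all five parts without using any result of DB or any uniqueness theorem for transports. Section~\ref{sec:bg} reviews the existing arguments, Section~\ref{sec:main} states the results, and Appendix~\ref{app} contains the complete proofs.

The main simplification is in the TMI case. Existing proofs solve a one-dimensional problem with distribution and quantile functions, disintegrate the law, and induct over coordinates. We replace these three steps with one observation: a point that a TMI map moves across a level never comes back across it. For a general group, a single identity replaces the classification of all competing cocycles. For factorization, we write down each injection and its left inverse explicitly.

The conclusions are those of DB, with one necessary correction. The ``only if'' direction of their identifiability criterion is false when the treatment is almost surely constant (Example~\ref{ex:const}). We prove it in every other case. Their estimation theory is not treated here.

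\section{Background and Limitations of Existing Proofs}\label{sec:bg}

\paragraph{Counterfactuals and Cocycles}
The treatment $X\sim\PX$ and the outcome $Y$ take values in standard Borel spaces $\X$ and $\Y$. Covariates can be absorbed into $X$. Fix a version $P_x$ of the law of $Y$ given $X=x$. We write composition as juxtaposition and pushforward as $g_\#P$. A family of Borel maps $T_{x,x'}:\Y\to\Y$ is an \emph{adapted cocycle} if, for all $x,x',x''$,
\begin{align}
T_{x,x}&=\id\quad P_x\text{-a.s.},\tag{ID}\label{ID}\\
T_{x'',x'}T_{x',x}&=T_{x'',x}\quad P_x\text{-a.s.},\tag{PI}\label{PI}\\
(T_{x',x})_\#P_x&=P_{x'}.\tag{DA}\label{DA}
\end{align}
It is \emph{admissible} if \eqref{CC} holds for some random variables $Y(x)\sim P_x$. A family of maps is \emph{jointly Borel} if it is Borel as a function of its indices and its argument together.

\paragraph{Standard Borel Spaces}
Besides elementary measure theory, we use two textbook facts, both also cited by DB \citep[Cor.~15.2 and Thm.~15.6]{Kechris}.
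\begin{itemize}
\item \emph{Lusin--Souslin.} A Borel injection between standard Borel spaces has Borel image, and its inverse on that image is Borel.
\item \emph{Borel isomorphism.} Any two uncountable standard Borel spaces are Borel isomorphic.
\end{itemize}

\subsection{Factorization Through a Reference Treatment}

DB fix $x_0$ and factor $T_{x,x'}$ as $T_{x,x_0}T_{x_0,x'}$. We keep this idea. To obtain injections, they restrict all the maps $T_{x,x_0}$ to one set of full measure. However, the exceptional set in $T_{x_0,x}T_{x,x_0}=\id$ depends on $x$, and for uncountable $\X$ no such restriction need work.

\begin{example}\label{ex:null}
Let $\X=\Y=[0,1]$ and let every $P_x$ be uniform. Set $T_{x,x'}(y)=1-y$ if $y=x$, and $T_{x,x'}(y)=y$ otherwise. Each transport is the identity almost surely, so $T$ is an adapted cocycle. Any set of full measure contains both $x$ and $1-x$ for some $x\ne 1/2$, and $T_{x,x_0}$ sends these two points to $1-x$.
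\end{example}

The maps must therefore be modified. Making almost sure identities hold everywhere is a familiar problem for cocycles \citep{AS}, and absorbing exceptional points into an uncountable null set is a standard device in ergodic theory. Borel parametrization theorems \citep{Mauldin} provide general tools for making such choices measurably in a parameter. Lemma~\ref{lem:inverse} does it directly, in the manner of an escape code in data compression.

\subsection{Identifiability Through Measure-Preserving Maps}

Describing non-identifiability by measure-preserving maps is an established principle for latent variable models \citep{XB}. DB apply it by first classifying all adapted cocycles in a group as twists of a given one. \citet{BDP} describe the ambiguity one pair of treatments at a time, for finitely many treatments and diffeomorphic mechanisms with covariates. Our proof of the criterion is a compression of these arguments. It works pair by pair, and for necessity it borrows DB's device of twisting on a subset of treatments. DB take a subset of probability $1/2$, which need not exist. Any probability strictly between $0$ and $1$ will do, and this much is needed.

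\begin{example}\label{ex:const}
Let $X$ be constant, let $P_x=\mathsf N(0,1)$, and consider the group $\{\id,-\id\}$. The map $-\id$ preserves $P_x$. Yet any two adapted cocycles agree $(\PX\otimes\mathbb P_{X,Y})$-a.s., because this measure only sees $x=x'$, where \eqref{ID} applies.
\end{example}

Identifiability of monotone and triangular models has been widely studied \citep{NAS,XB,CD,DG}. The underlying fact is the uniqueness of the Knothe--Rosenblatt map \citep{BKM,Santambrogio,BBLZ}. The proofs of that fact known to us pass through conditional laws one coordinate at a time, as does DB's proof for arbitrary laws. We use the classical argument for Poincar\'e recurrence instead \citep[see][]{Walters}. Its application to monotone maps of the line is folklore, and iterating transports has been used for identification in instrumental variable models \citep{Gunsilius}. We have not seen recurrence used to prove triangular uniqueness.

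\section{Structure and Identifiability}\label{sec:main}

\subsection{Admissible Transports and Their Factorization}

The first result combines Theorems 2 and 3 of DB.

\begin{theorem}[Admissibility and Factorization]\label{thm:factor}
For Borel maps $T_{x,x'}:\Y\to\Y$, the following are equivalent.
\begin{enumerate}
\item[(a)] $T$ is admissible.
\item[(b)] $T$ is an adapted cocycle.
\item[(c)] There are a Borel set $\Y_0\subseteq\Y$, a law $Q$ on $\Y_0$, and Borel maps $f_x:\Y_0\to\Y$ and $f_x^+:\Y\to\Y_0$ such that, for all $x,x'$,
\[
f_x^+f_x=\id\ \text{ on all of }\Y_0,\qquad (f_x)_\#Q=P_x,\qquad T_{x,x'}=f_xf_{x'}^+\quad P_{x'}\text{-a.s.}
\]
\end{enumerate}
If $T$ is jointly Borel, then $f$ and $f^+$ in (c) can be chosen jointly Borel.
\end{theorem}

The idea is to regard $T_{x,x_0}$ as an encoder and $T_{x_0,x}$ as a decoder that succeeds almost surely. We reserve a $P_x$-null copy of $\Y$ inside $\Y$, and any point that would be decoded wrongly is stored verbatim in that copy.

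\subsection{Identifiability Within a Group}

Let $\G$ be a group of Borel bijections of $\Y$, and let $\F_\G$ be the set of jointly Borel families $f=(f_x)_{x\in\X}$ in $\G$. Each $f\in\F_\G$ defines transports $T^f_{x,x'}=f_xf_{x'}^{-1}$, which satisfy \eqref{ID} and \eqref{PI} everywhere. They are jointly Borel, by Lusin--Souslin applied to $(x,y)\mapsto(x,f_x(y))$.

A jointly Borel adapted cocycle $T$ is \emph{$\G$-valued} if there is $f\in\F_\G$ with $T_{x,x'}=T^f_{x,x'}$ $P_{x'}$-a.s.\ for all $x,x'$. This includes the case where every $T_{x,x'}$ lies in $\G$: take $f_x=T_{x,x_0}$ and use \eqref{PI} and \eqref{DA}.

\begin{definition}[Identifiability]
A $\G$-valued adapted cocycle $T$ is \emph{identifiable in $\F_\G$} if $T^h=T$ holds $(\PX\otimes\mathbb P_{X,Y})$-a.s.\ for every $h\in\F_\G$ such that $T^h$ is adapted.
\end{definition}

The measure here is $\PX(dx)\,\PX(dx')\,P_{x'}(dy)$. DB also require that $T$ have a representative in $\F_\G$, which holds by definition for $\G$-valued $T$. The next result is their Theorem 5.

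\begin{theorem}[Identifiability Criterion]\label{thm:id}
Let $T$ be a $\G$-valued adapted cocycle, and let $x_0\in\X$ be arbitrary. If
\begin{equation}\label{eq:rigid}
\text{every $g\in\G$ that preserves $P_{x_0}$ equals $\id$ $P_{x_0}$-a.s.,}
\end{equation}
then $T$ is identifiable in $\F_\G$. The converse holds whenever $X$ is not almost surely constant.
\end{theorem}

For constant $X$, identifiability always holds, as in Example~\ref{ex:const}. The proof shows more than identifiability: under \eqref{eq:rigid}, for \emph{every} pair $x,x'$, any element of $\G$ carrying $P_{x'}$ to $P_x$ equals $T_{x,x'}$ $P_{x'}$-a.s.

\paragraph{Triangular Monotone Maps}
Let $\Y\subseteq\R^p$ be Borel, and write $y_{<k}=(y_1,\dots,y_{k-1})$. A map $g:\Y\to\Y$ is \emph{triangular nondecreasing} if each coordinate $g(y)_k$ depends only on $(y_{<k},y_k)$ and is nondecreasing in $y_k$. The Borel bijections of this kind that are strictly increasing in $y_k$ form a group $\G_{\mathrm{TMI}}$. Indeed, they are exactly the Borel bijections that preserve, for any two distinct points, the first index at which the points differ and the sign of that difference. The next result is Theorem 6 of DB.

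\begin{theorem}[Identifiability of Triangular Cocycles]\label{thm:tmi}
Every $\G_{\mathrm{TMI}}$-valued adapted cocycle is identifiable in $\F_{\G_{\mathrm{TMI}}}$.
\end{theorem}

The laws $P_x$ are arbitrary, and may have atoms or singular parts. To see why the theorem holds, follow the orbit of a point that $g$ moves, and watch the first coordinate that changes. The earlier coordinates stay fixed forever, so this one moves monotonically and the point cannot return. By recurrence, such points carry no invariant mass.

\subsection{Representation by SCMs}

We use the potential outcomes setting of DB, including the identification of the marginals that they record alongside it.

\begin{assumption}\label{ass}
The counterfactuals satisfy $Y\as Y(X)$ and $\{Y(x)\}_{x\in\X}\ind X$, with $Y(x)\sim P_x$ for each $x$.
\end{assumption}

\begin{theorem}[Structural Representation]\label{thm:scm}
Suppose that Assumption~\ref{ass} and \eqref{CC} hold with $T$ jointly Borel. Then there are a Borel set $\Y_0\subseteq\Y$, a Borel map $f:\X\times\Y_0\to\Y$ injective in its second argument, and a random element $\xi$ of $\Y_0$ such that
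\begin{equation}\label{eq:scm}
Y\as f(X,\xi),\qquad \xi\ind X.
\end{equation}
Conversely, the counterfactuals $Y(x)=f(x,\xi)$ of any such model satisfy Assumption~\ref{ass} and \eqref{CC} for a jointly Borel adapted cocycle, with $P_x$ taken to be the law of $f(x,\xi)$.
\end{theorem}

This is Theorem 7 of DB. The model also reproduces the given counterfactuals, $Y(x)\as f(x,\xi)$, whenever $Y(x)=\varphi(x,U)$ for a jointly measurable $\varphi$ and a random element $U\ind X$. For countable $\X$ this condition is automatic, with $U=(Y(x))_{x\in\X}$.

We take as noise the residual $\xi=f_X^+(Y)$, a variable that DB use in analyzing their estimator. Our proof of the converse is theirs, as is the implication (a)$\Rightarrow$(b) of Theorem~\ref{thm:factor}. Both are included for completeness.

\section{Conclusion}

Apart from changes of variables, the characterization of counterfactual cocycles rests on two elementary facts. An almost sure left inverse can be made exact by reserving a null set, and a triangular nondecreasing map that preserves a probability measure fixes almost every point. Neither fact requires any regularity of the outcome law. The second requires neither invertibility nor strict monotonicity, so it may also be useful for models that are not bijective.

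\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section 3.1}

\begin{lemma}[Exact Left Inverses]\label{lem:inverse}
Let $Q$ be a law on $\Y$, and let $u_x,v_x:\Y\to\Y$ be Borel with $v_xu_x=\id$ $Q$-a.s.\ for each $x$. Then there are a Borel set $\Y_0$ with $Q(\Y_0)=1$ and Borel maps $f_x:\Y_0\to\Y$ and $f_x^+:\Y\to\Y_0$ such that $f_x=u_x$ $Q$-a.s.\ and $f_x^+f_x=\id$ on all of $\Y_0$. They are jointly Borel if $u$ and $v$ are.
\end{lemma}

\begin{proof}
If $\Y$ is countable, let $\Y_0$ be the set of atoms of $Q$, on which every $v_xu_x$ is the identity. Take $f_x=u_x|_{\Y_0}$ and $f_x^+=rv_x$, where $r:\Y\to\Y_0$ is any map fixing $\Y_0$ pointwise.

Otherwise, take $\Y_0=\Y$ and fix a Borel isomorphism $(t,y)\mapsto\langle t,y\rangle$ from $\{0,1\}^{\mathbb N}\times\Y$ onto $\Y$. Call $t$ the \emph{tag} of $\langle t,y\rangle$. Build a tag $t_x$ bit by bit, always choosing the continuation that is less likely under $(u_x)_\#Q$, and choosing $0$ in a tie. Its first $n$ bits have probability at most $2^{-n}$, so for $Q$-almost every $y$ the tag of $u_x(y)$ is not $t_x$. Define
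\[
f_x^+(z)=\begin{cases}y&\text{if }z=\langle t_x,y\rangle,\\ v_x(z)&\text{if $z$ has another tag,}\end{cases}
\qquad
f_x(y)=\begin{cases}u_x(y)&\text{if }f_x^+(u_x(y))=y,\\ \langle t_x,y\rangle&\text{otherwise.}\end{cases}
\]
In both cases of the second formula, $f_x^+(f_x(y))=y$. The first case applies $Q$-a.s., because $f_x^+u_x=v_xu_x=\id$ $Q$-a.s. Both maps are defined by Borel cases, so they are Borel.

If $u$ and $v$ are jointly Borel, then $x\mapsto Q(u_x\in B)$ is Borel for each Borel set $B$, by Fubini's theorem. Each bit of $t_x$ is decided by comparing finitely many such functions. Hence $t_x$ is Borel in $x$, and the two formulas are jointly Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
(a)$\Rightarrow$(b). Evaluate at $Y(x)\sim P_x$. By \eqref{CC}, almost surely both sides of \eqref{ID} give $Y(x)$, both sides of \eqref{PI} give $Y(x'')$, and $T_{x',x}$ gives $Y(x')\sim P_{x'}$.

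(b)$\Rightarrow$(c). Fix $x_0$. By \eqref{PI} and \eqref{ID}, Lemma~\ref{lem:inverse} applies to $Q=P_{x_0}$, $u_x=T_{x,x_0}$ and $v_x=T_{x_0,x}$. Since $f_x=T_{x,x_0}$ $Q$-a.s., \eqref{DA} gives $(f_x)_\#Q=P_x$, and \eqref{PI} gives
\[
T_{x,x'}f_{x'}=f_x=(f_xf_{x'}^+)f_{x'}\qquad Q\text{-a.s.}
\]
Thus $T_{x,x'}=f_xf_{x'}^+$ almost surely under $(f_{x'})_\#Q=P_{x'}$. The lemma also gives the claim about joint measurability.

(c)$\Rightarrow$(a). Draw $\xi\sim Q$ and put $Y(x)=f_x(\xi)\sim P_x$. Then $T_{x,x'}(Y(x'))\as f_xf_{x'}^+f_{x'}(\xi)=Y(x)$.
\end{proof}

\subsection{Proofs for Section 3.2}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $f\in\F_\G$ represent $T$, and put $Q=P_{x_0}$. Replacing $f_x$ by $f_xf_{x_0}^{-1}$ leaves $T^f$ unchanged, so by \eqref{DA} we may assume $(f_x)_\#Q=P_x$ for all $x$. For any $g\in\G$, the change of variables $y=f_{x'}(z)$ and the injectivity of $f_x$ give
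\begin{equation}\label{eq:key}
P_{x'}\bigl(f_x\,g\,f_{x'}^{-1}\ne T_{x,x'}\bigr)=Q(g\ne\id).
\end{equation}

Assume \eqref{eq:rigid}. If $S\in\G$ carries $P_{x'}$ to $P_x$, then $g=f_x^{-1}Sf_{x'}\in\G$ preserves $Q$, so $S=T_{x,x'}$ $P_{x'}$-a.s.\ by \eqref{eq:key}. For adapted $T^h$, take $S=T^h_{x,x'}$ and integrate over $x,x'$.

Conversely, suppose that $T$ is identifiable and $X$ is not almost surely constant. Choose a Borel set $A$ with $0<\PX(A)<1$. Given $g\in\G$ preserving $Q$, put $h_x=f_xg$ for $x\in A$ and $h_x=f_x$ otherwise. Then $h\in\F_\G$ and $(h_x)_\#Q=P_x$, so $T^h$ is adapted. Integrating \eqref{eq:key} over $(x,x')\in A\times A^c$ gives
\[
\PX(A)\,\PX(A^c)\,Q(g\ne\id)\le(\PX\otimes\mathbb P_{X,Y})(T^h\ne T)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tmi}]
By Theorem~\ref{thm:id}, it suffices to show that a Borel triangular nondecreasing map $g:\Y\to\Y$ preserving a law $Q$ equals $\id$ $Q$-a.s. For $k\le p$ and rational $q$, let
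\[
W=\{y:\ g(y)_{<k}=y_{<k},\ \text{and $q$ lies strictly between $y_k$ and $g(y)_k$}\}.
\]
These countably many Borel sets cover $\{g\ne\id\}$, so it is enough to show that $Q(W)=0$.

Let $y\in W$. By triangularity, all of $y,g(y),g^2(y),\dots$ have the same first $k-1$ coordinates. Their $k$th coordinates are therefore iterates of a single nondecreasing function, and so form a monotone sequence. This sequence crosses $q$ at its first step and cannot cross it again. Hence $g^n(y)\notin W$ for all $n\ge1$. It follows that the sets $g^{-n}(W)$, $n\ge0$, are pairwise disjoint. Each has probability $Q(W)$, so $Q(W)=0$.
\end{proof}

\subsection{Proofs for Section 3.3}

\begin{proof}[Proof of Theorem~\ref{thm:scm}]
Since $T$ is admissible, Theorem~\ref{thm:factor} supplies $\Y_0$, $Q$ and jointly Borel $f,f^+$. Write $f(x,y)=f_x(y)$ and put $\xi=f_X^+(Y)$. Let $(X',\xi')\sim\PX\otimes Q$. As $(f_x)_\#Q=P_x$, the pair $(X,Y)$ has the law of $(X',f(X',\xi'))$. Applying $f^+$ gives
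\[
(X,Y,\xi)=_d\bigl(X',f(X',\xi'),\xi'\bigr),
\]
which proves both parts of \eqref{eq:scm}.

For the claim following the theorem, fix $x$. For each $x'$, \eqref{CC} and the factorization give $\varphi(x,U)\as f_xf_{x'}^+(\varphi(x',U))$. Since $U\ind X$, Fubini's theorem lets us substitute $X$ for $x'$. This yields $Y(x)\as f_xf_X^+(Y)=f(x,\xi)$.

Conversely, assume \eqref{eq:scm} and put $Y(x)=f(x,\xi)$. Then $Y\as Y(X)$. Since $\xi\ind X$, the counterfactuals are independent of $X$, and their laws form a version of the conditional law of $Y$. Apply Lusin--Souslin to the Borel injection $(x,e)\mapsto(x,f(x,e))$. On its image, let $f_x^+(y)$ be the second coordinate of the inverse at $(x,y)$. Elsewhere, let it be a fixed element of $\Y_0$. Then $f^+$ is jointly Borel and $f_x^+f_x=\id$. So $T_{x,x'}=f_xf_{x'}^+$ is jointly Borel and satisfies \eqref{CC}. It is an adapted cocycle by Theorem~\ref{thm:factor}.
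\end{proof}

\end{document}
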